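# A Short Proof that the Pseudo-NTK Approximates the Empirical Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical neural tangent kernel (eNTK) of a network with $O$ outputs assigns an $O\times O$ matrix to each pair of inputs. Mohamadi, Bae and Sutherland showed that, for a ReLU network of width $n$ at initialization, a scalar "sum of logits" kernel approximates this matrix with relative error $\mathcal O(n^{-1/2})$. We give an elementary proof from two short lemmas. A second-moment induction shows that each layer contributes nearly a multiple of the identity, and the nonnegativity of ReLU shows that these multiples do not cancel. The proof needs no limiting kernel, no estimate of activation norms, no gradient independence, and no tail bound beyond Chebyshev's inequality. It applies to all inputs and to arbitrary unequal widths.

## 1 Introduction

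Wide neural networks are closely tied to kernel methods, both at initialization (Neal, 1996) and during training (Jacot et al., 2018; Lee et al., 2019). For a finite network $f_\theta:\mathbb R^D\to\mathbb R^O$, the relevant object is the empirical neural tangent kernel

$$
\Theta(x_1,x_2)=J(x_1)J(x_2)^\top\in\mathbb R^{O\times O},
$$

where $J(x)$ is the Jacobian of $f_\theta(x)$ in the parameters. On $N$ inputs this kernel has $(NO)^2$ entries, so applications often replace each $O\times O$ block by a single number.

The main theorem of Mohamadi et al. (2023) justifies one such replacement, the pseudo-NTK (pNTK). It bounds the relative Frobenius error by $\mathcal O(n^{-1/2})$, with high probability, for a fully-connected ReLU network of width $n$. It is their Theorem 4.1, stated formally as their Theorem B.11. Their argument estimates the growth of the numerator and the denominator separately, which requires following the size of the activations through the network.

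This note proves the theorem without finding either growth rate. We compare both quantities with the same random scalar, which then drops out of the ratio. The complete proof is in Appendix A and uses no result about neural networks. Appendix B, which that proof does not need, treats logarithmic dependence on the failure probability, sub-Gaussian weights, and other activations.

## 2 Related Work

Mohamadi et al. (2023) apply the Hanson–Wright inequality to the read-out layer, conditionally on the earlier layers. They combine this with a growth bound for the hidden layers' eNTKs, a trace estimate, and linear growth of the inner products of activations, for which they invoke Arpit and Bengio (2019). We keep their idea of treating one layer as a random quadratic form, but we need only its variance, and we use it at every layer. This makes the other three estimates unnecessary. It also avoids a gap: the proof of their Lemma B.12 bounds the inner product of two activation vectors below by the smallest squared norm, which fails, for example, in the first layer for opposite inputs.

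Forward induction on the kernel goes back to Jacot et al. (2018), who send the widths to infinity one at a time. Huang et al. (2020) combine it with moment calculations to obtain convergence in probability for orthogonal weights. Roberts et al. (2022, Chapter 8) derive forward recursions for the variances of kernel entries in a large-width expansion. These are the closest antecedents of our Lemma A.1. That lemma differs in treating each layer's contribution separately and centering it at a random scalar, which reduces the induction to one inequality.

Another route is to show that the eNTK concentrates around its infinite-width limit. Arora et al. (2019, Theorem 3.1) obtain the rate $n^{-1/4}$ for scalar outputs, and Yang (2020) proves convergence for general architectures. Both use Gaussian conditioning to handle the dependence between the forward and backward passes. Terjék and González-Sánchez (2025) treat vector outputs at rate $n^{-1/2}$ up to logarithms, by controlling activation norms and angles and proving approximate gradient independence. These works identify the limit, and the two quantitative results have much better dependence on depth than ours. The comparison between the pNTK and the eNTK needs none of that analysis. The layerwise decomposition we start from is standard and appears in all three.

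## 3 The Pseudo-NTK

Fix inputs $x_1,x_2$ and write $\Theta=\Theta(x_1,x_2)$. The pNTK is the tangent kernel of the scalar network $v^\top f_\theta$, where $v=O^{-1/2}(1,\dots,1)^\top$. Thus

$$
\hat\Theta=v^\top\Theta v .
$$

We use only that $\|v\|=1$, so the single-logit approximation is covered too. Since $\hat\Theta$ is a scalar, $\hat\Theta\otimes I_O=\hat\Theta I_O$.

Here is the idea of the proof. The chain rule gives $\Theta=\sum_l s_lM_l$, where $s_l$ is the inner product of the two inputs to layer $l$. The matrix $M_l$ is built from the identity by repeating the map

$$
X\longmapsto W\,GXG'\,W^\top .
$$

Here $W$ is the next weight matrix, and the diagonal "gates" $G,G'$ record which neurons are active on each input. The new matrix is close to the normalized trace of $GXG'$ times the identity.

The usual obstacle is that the gates depend on the same weights as $X$. But if *each* diagonal entry of $X$ is close to one scalar, it does not matter which entries the gates select. An entrywise induction therefore needs no independence between the gates and $X$.

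For a relative bound, it remains to rule out cancellation between layers. ReLU outputs are nonnegative, so only $s_1=\langle x_1,x_2\rangle$ can be negative, and it does not grow with the width.

## 4 Approximation Quality

**Parameterization.** We use the fan-in variance $1/n_{l-1}$ of Mohamadi et al. (2023, Setting 1). Multiplying all weights of a ReLU network with $L$ layers by $\sigma>0$ multiplies both kernels by $\sigma^{2(L-1)}$. The variance $2/n_{l-1}$ of He et al. (2015) therefore gives the same relative error.

### 4.1 The Relative Error Vanishes as Width Grows

**Theorem 4.1 (Informal).** *Fix two inputs to a fully-connected ReLU network at Gaussian fan-in initialization. If every hidden layer has width at least $n$, then with high probability*

$$
\|\Theta-\hat\Theta I_O\|_F\le \mathcal O(n^{-1/2})\,\|\Theta\|_F .
$$

The formal statement is Theorem A.3.

**Remark 4.2.** Taking equal widths gives Theorem B.11 of Mohamadi et al. (2023). They remark that comparable widths suffice. Our proof needs no relation between the widths, and its leading constant does not depend on the inputs.

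### 4.2 Other Weights and Activations

Using higher moments in the same induction gives relative error $\mathcal O\big(\sqrt{O\log(8/\delta)/n}\big)$ with probability $1-\delta$. This holds for sub-Gaussian weights and comparable widths, with a width threshold logarithmic in $1/\delta$ (Theorem B.1).

The informal statement of Mohamadi et al. (2023) mentions "ReLU-type" activations, while their formal statement assumes ReLU. For Lipschitz activations such as GeLU and leaky ReLU, we obtain the same rate whenever the limiting kernel at the two inputs is nonzero (Theorem B.2). Some such condition is necessary, since the rate fails for leaky ReLU at certain inputs (Proposition B.3).

## 5 Discussion

The theorem rests on two separate facts. Each layer's contribution is nearly scalar because the weights are independent and the gates are bounded. The sum is nearly scalar in *relative* error because its terms do not cancel. Only the second fact uses ReLU.

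Our constants grow exponentially with depth, which is fixed in the theorem. We do not address trained networks or other architectures, and we do not revisit the eigenvalue and regression results that Mohamadi et al. (2023) derive from their Frobenius estimates.

## Appendix A: Relative Convergence for ReLU Networks

**Setting 1.** The network has $L\ge2$ layers, with $n_0=D$, $n_L=O$, and hidden widths $n_1,\dots,n_{L-1}\ge n$. All weights are independent, and the entries of $W_l\in\mathbb R^{n_l\times n_{l-1}}$ are $\mathcal N(0,1/n_{l-1})$. Let $\phi(t)=\max(t,0)$ and $\dot\phi(t)=\mathbf 1\{t>0\}$. Put $a_0=x_1$ and, for $1\le l<L$,

$$
a_l=\phi(W_la_{l-1}),\qquad G_l=\operatorname{diag}\dot\phi(W_la_{l-1}).
$$

The output is $f(x_1)=W_La_{L-1}$. Primes denote the same quantities at $x_2$.

The derivative of $f(x_1)$ in $(W_l)_{ij}$ is $(a_{l-1})_j$ times column $i$ of

$$
B_l=(W_LG_{L-1})\cdots(W_{l+1}G_l),\qquad B_L=I_O .
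$$

Summing over the parameters gives

$$
\Theta=\sum_{l=1}^L s_lM_l,\qquad s_l=\langle a_{l-1},a'_{l-1}\rangle,\qquad M_l=B_l(B_l')^\top. \tag{1}
$$

Let $p_l=\operatorname{tr}(G_lG_l')/n_l$, the fraction of layer $l$ that is active on both inputs. Define the random scalars

$$
m_l=p_l\cdots p_{L-1}\quad(m_L=1),\qquad \kappa=\sum_{l=1}^L s_lm_l,\qquad S=\max_l|s_l| .
$$

We write $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$.

### A.1 Each Layer's Contribution Is Nearly Scalar

**Lemma A.1.** *Every entry of $M_l-m_lI_O$ has $L^2$ norm at most $3^{L-l}/\sqrt n$.*

*Proof.* Fix $l$. Start from $X_l=I_{n_l}$ and $c_l=1$, and set

$$
X_{k+1}=W_{k+1}G_kX_kG_k'W_{k+1}^\top,\qquad c_{k+1}=p_kc_k .
$$

Then $X_L=M_l$, $c_L=m_l$, and $|c_k|\le1$. Let $\varepsilon_k$ be the largest $L^2$ norm of an entry of $X_k-c_kI$, so that $\varepsilon_l=0$. With $W=W_{k+1}$ and $A=G_kX_kG_k'$,

$$
X_{k+1}-c_{k+1}I=\Big(WAW^\top-\frac{\operatorname{tr}A}{n_k}I\Big)+\Big(\frac1{n_k}\sum_{i=1}^{n_k}(G_kG_k')_{ii}\big((X_k)_{ii}-c_k\big)\Big)I. \tag{2}
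$$

Since $|(G_kG_k')_{ii}|\le1$, the average in the second term has $L^2$ norm at most $\varepsilon_k$, by the triangle inequality.

For the first term, condition on $A$, which is independent of the rows $w_i$ of $W$. If $i\ne j$, then $w_i^\top Aw_j$ has mean zero and variance $\|A\|_F^2/n_k^2$. Diagonalizing the symmetric part of $A$ shows that $w_i^\top Aw_i$ has mean $\operatorname{tr}A/n_k$ and variance at most $2\|A\|_F^2/n_k^2$. Moreover,

$$
\|A\|_F\le\|X_k\|_F\le\sqrt{n_k}+\|X_k-c_kI\|_F,
$$

and the right side has $L^2$ norm at most $\sqrt{n_k}+n_k\varepsilon_k$. Therefore

$$
\varepsilon_{k+1}\le\sqrt2\,\big(n^{-1/2}+\varepsilon_k\big)+\varepsilon_k .
$$

So $n^{-1/2}+\varepsilon_k$ grows by a factor of at most $3$ per layer. ∎

### A.2 The Contributions Do Not Cancel

Call two nonzero inputs *opposite* if one is a negative multiple of the other. For such inputs $G_1G_1'=0$, so $M_1=0$. In that case we reset $s_1$ to $0$, also in the definitions of $\kappa$ and $S$. Equation (1) remains true.

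**Lemma A.2.** *For fixed nonzero inputs, $S\le8^L\kappa$ with probability tending to one as $n\to\infty$.*

*Proof.* Consider the conditions

$$
p_l\ge\tfrac18\quad(2\le l<L),\qquad\qquad |s_1|\le8^{-L}s_2. \tag{3}
$$

Activations are nonnegative, so $s_l\ge0$ for $l\ge2$. Under (3), the maximum $S$ is attained at some $l\ge2$, and $m_l\ge8^{2-L}$ for all such $l$. Since $0\le m_1\le1$,

$$
\kappa\ge8^{2-L}S-|s_1|\ge8^{-L}S .
$$

It remains to show that (3) holds with probability tending to one.

Both $a_1$ and $a_1'$ are nonzero except with probability at most $2^{1-n}$. For $2\le l<L$, condition on $W_1,\dots,W_{l-1}$ and suppose that $a_{l-1},a_{l-1}'$ are nonzero. Being nonnegative, they form an angle $\alpha\le\pi/2$. By rotation invariance, each row of $W_l$ has positive inner product with both with probability $(\pi-\alpha)/(2\pi)\ge1/4$. The rows are independent, so Chebyshev's inequality gives $p_l\ge1/8$ except with probability at most $16/n$. In that case $a_l,a_l'$ are again nonzero. Hence the first condition in (3) fails with probability at most $2^{1-n}+16L/n$.

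The second condition is trivial for opposite inputs. Otherwise, $s_2$ is a sum of $n_1$ independent copies of a fixed nonnegative variable that is positive with positive probability. Thus $s_2\to\infty$ in probability, while $s_1$ is constant. ∎

### A.3 The Relative Error

**Theorem A.3.** *In Setting 1, for all $x_1,x_2\in\mathbb R^D$ and $\delta\in(0,1)$ there is $n_*$ such that, for $n\ge n_*$, with probability at least $1-\delta$,*

$$
\|\Theta-\hat\Theta I_O\|_F\le\frac{4\cdot24^L\,O}{\sqrt{\delta n}}\;\|\Theta\|_F .
$$

*Proof.* If an input is zero, then $\Theta=0$ and the claim holds. Otherwise, let $Z=\sum_l\|M_l-m_lI_O\|_F$. Lemma A.1 gives $\|Z\|_{L^2}\le3^LO/(2\sqrt n)$. Hence $Z\le3^LO/\sqrt{\delta n}$ except with probability at most $\delta/4$.

Take $n$ so large that Lemma A.2 fails with probability at most $\delta/2$ and $\eta:=24^LO/\sqrt{\delta n}\le1/2$. Outside the two exceptional events, (1) shows that $R=\Theta-\kappa I_O$ satisfies

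$$
\|R\|_F\le SZ\le\eta\kappa .
$$

Now $\Theta-\hat\Theta I_O=R-(v^\top Rv)I_O$ and $|v^\top Rv|\le\|R\|_F$, so

$$
\|\Theta-\hat\Theta I_O\|_F\le2\sqrt O\,\eta\kappa,\qquad \|\Theta\|_F\ge(\sqrt O-\eta)\kappa\ge\tfrac12\sqrt O\,\kappa .
$$

Together these give $\|\Theta-\hat\Theta I_O\|_F\le4\eta\|\Theta\|_F$. ∎

**Remark A.4 (Dividing by $\|\Theta\|_F$).** If an input is zero, or if $L=2$ and the inputs are opposite, both kernels vanish identically. In all other cases, the proof of Lemma A.2 gives $s_L>0$ with probability tending to one. This event fits within the unused $\delta/4$ above. With it $\kappa>0$, so the ratio is well defined.

## Appendix B: Extending the Proof

### B.1 Sub-Gaussian Weights and Logarithmic Confidence

Write $\|\cdot\|$ for the operator norm of a matrix. Let $\xi$ have mean zero and variance one, with $\mathbb E e^{\xi^2/K^2}\le2$. We use Hoeffding's inequality and the following three standard facts, in which $c_K,C_K>0$ depend only on $K$.

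1. **Hanson–Wright inequality** (Vershynin, 2018, Theorem 6.2.1). For a vector $g$ of independent copies of $\xi$, a square matrix $Q$, and $t>0$,
$$
\Pr\big(|g^\top Qg-\operatorname{tr}Q|>t\big)\le2\exp\Big(-c_K\min\Big\{\frac{t^2}{\|Q\|_F^2},\frac t{\|Q\|}\Big\}\Big).
$$
Integrating gives $\|g^\top Qg-\operatorname{tr}Q\|_{L^q}\le C_K(\sqrt q\,\|Q\|_F+q\|Q\|)$ for $q\ge2$.

2. **Operator norm** (Vershynin, 2018, Theorem 4.4.5). For $t>0$, an $r\times r'$ matrix of independent copies of $\xi$ has norm at most $C_K(\sqrt r+\sqrt{r'}+t)$ with probability at least $1-2e^{-t^2}$.

3. **Harris's inequality** (Boucheron et al., 2013, Theorem 2.15). If $E,F$ are coordinatewise increasing events of independent real variables, then $\Pr(E\cap F)\ge\Pr(E)\Pr(F)$.

**Theorem B.1.** *Modify Setting 1 so that the entries of $\sqrt{n_{l-1}}\,W_l$ are independent copies of $\xi$ and the hidden widths lie in $[n,\beta n]$. There are constants $C,C'$ such that, for $\delta\in(0,1)$ and $n\ge C'\log(8/\delta)$, with probability at least $1-\delta$,*

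$$
\|\Theta-\hat\Theta I_O\|_F\le C\sqrt{\frac{O\log(8/\delta)}n}\;\|\Theta\|_F .
$$

*Here $C$ depends only on $L,K,\beta$, while $C'$ may also depend on $O$, the inputs, and the law of $\xi$.*

*Proof.* We may assume that the inputs are nonzero. Put $q=\log(8/\delta)$ and take $C'\ge1$, so that $2\le q\le n$. The constant $C$ may change from line to line.

*Each contribution.* In the proof of Lemma A.1, redefine $\varepsilon_k$ as the supremum of $\|u^\top(X_k-c_kI)u'\|_{L^q}$ over deterministic unit vectors $u,u'$. The second term of (2) still contributes at most $\varepsilon_k$.

For the first term, write $u^\top WAW^\top u'=g^\top Qg$, where $g$ lists the entries of $\sqrt{n_k}\,W$ row by row and $Q=(u\,u'^{\top}\otimes A)/n_k$. Then

$$
\operatorname{tr}Q=\langle u,u'\rangle\frac{\operatorname{tr}A}{n_k},\qquad \|Q\|_F\le\frac{\|A\|}{\sqrt n},\qquad\|Q\|\le\frac{\|A\|}n .
$$

By fact 1, the conditional $L^q$ norm of this term is at most $C\sqrt{q/n}\,\|A\|$. Also $\|A\|\le\prod_{j=l+1}^k\|W_j\|^2$. The factors are independent, and each has $L^q$ norm at most $C$ by fact 2 and $q\le n$. Thus $\varepsilon_{k+1}\le\varepsilon_k+C\sqrt{q/n}$, and $\varepsilon_L\le C\sqrt{q/n}$.

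Define the norm $\|R\|_v=\|R\|_F+\sqrt O\,|v^\top Rv|$, and let $Z=\sum_l\|M_l-m_lI_O\|_v$. Minkowski's inequality gives $\|Z\|_{L^q}\le CO\sqrt{q/n}$. By Markov's inequality, $Z\le e\|Z\|_{L^q}$ except with probability at most $e^{-q}=\delta/8$.

*No cancellation.* Let $Y$ be a linear combination of independent copies of $\xi$, normalized to have variance one. Then $\mathbb EY^4\le\mu:=\max(3,\mathbb E\xi^4)\le C_K$. Hölder's inequality, $\mathbb EY=0$, and Cauchy–Schwarz give

$$
\mu^{-1/2}\le\mathbb E|Y|=2\,\mathbb E\max(Y,0)\le2\Pr(Y>0)^{1/2}.
$$

So a row of weights has positive inner product with any fixed nonzero vector with probability at least $1/(4\mu)$. In particular, $a_1,a_1'$ are nonzero except with exponentially small probability.

For two nonzero nonnegative vectors, the two events are increasing. By fact 3, both occur with probability at least $2\rho$, where $\rho=1/(32\mu^2)$. The induction in Lemma A.2, with Hoeffding's bound $e^{-2\rho^2n}$ in place of $16/n$, gives $p_l\ge\rho$ for all $2\le l<L$.

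If a row of $W_1$ has probability zero of being active on both inputs, then $M_1=0$ almost surely, and we reset $s_1=0$. Otherwise we keep $s_1=\langle x_1,x_2\rangle$. A summand $T$ of $s_2$ then satisfies $\mathbb Ee^{-T}<1$, and

$$
\Pr\big(|s_1|>\rho^Ls_2\big)\le\exp(\rho^{-L}|s_1|)\,(\mathbb Ee^{-T})^n .
$$

Thus (3) holds with $\rho$ in place of $1/8$, except with probability exponentially small in $n$. For large $C'$ this probability is at most $\delta/2$. As before, $S\le\rho^{-L}\kappa$.

*Conclusion.* Outside the exceptional events, $R=\Theta-\kappa I_O$ satisfies $\|R\|_v\le SZ\le\eta\sqrt O\,\kappa$, where $\eta=C\sqrt{Oq/n}$. For large $C'$ we have $\eta\le1/2$. The theorem follows from $\|\Theta-\hat\Theta I_O\|_F\le\|R\|_v$ and $\|\Theta\|_F\ge\sqrt O\,\kappa-\|R\|_v$. ∎

### B.2 Other Activations

Return to Gaussian weights, with all hidden widths equal to $n$ and with nonzero inputs. Let $\phi$ be Lipschitz, not identically zero, and continuously differentiable outside a finite set. Give $\dot\phi$ arbitrary fixed values on that set. We now keep $s_1=\langle x_1,x_2\rangle$ for all inputs. A weight variance of $\sigma^2/n_{l-1}$ is also covered, since it gives the same $\Theta$ as variance $1/n_{l-1}$ with activation $t\mapsto\phi(\sigma t)$.

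We use the standard infinite-width recursion (Jacot et al., 2018). Let $\Sigma_1$ be the Gram matrix of $x_1,x_2$ divided by $D$. For $z\sim\mathcal N(0,\Sigma_l)$ in $\mathbb R^2$, put

$$
\Sigma_{l+1}=\mathbb E\,\phi(z)\phi(z)^\top,\qquad \bar p_l=\mathbb E\,\dot\phi(z_1)\dot\phi(z_2),
$$

and define

$$
\kappa_\infty=\sum_{l=2}^L(\Sigma_l)_{12}\,\bar p_l\cdots\bar p_{L-1}.
$$

**Theorem B.2.** *We have $\Theta/n\to\kappa_\infty I_O$ in probability. If $\kappa_\infty\ne0$, there is a constant $C$ such that, for each $\delta\in(0,1)$ and all sufficiently large $n$, with probability at least $1-\delta$,*

$$
\|\Theta-\hat\Theta I_O\|_F\le\frac C{\sqrt{\delta n}}\,\|\Theta\|_F .
$$

*Proof.* Lemma A.1 uses only that $G_k,G_k'$ are diagonal, have entries in $[-1,1]$, and are determined by $W_1,\dots,W_k$. Apply it to the gates divided by $\Lambda=\max(1,\sup|\dot\phi|)$. Its bound then holds for the present network with an extra factor $\Lambda^{2(L-l)}$.

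We claim that, in probability, the Gram matrix of $a_l,a_l'$ divided by $n$ tends to $\Sigma_{l+1}$, and $p_l\to\bar p_l$. Given the earlier layers, both are averages of $n$ i.i.d. terms. Their law is determined by the preceding normalized Gram matrix $\Sigma$, and their variances are locally bounded in $\Sigma$. Their means are continuous wherever $\Sigma$ has positive diagonal, as one sees by writing $z=\Sigma^{1/2}g$ with $g$ standard Gaussian and using dominated convergence. Every $\Sigma_l$ has positive diagonal, so the claim follows by induction and Chebyshev's inequality.

Since $s_1/n\to0$, it follows that $\kappa/n\to\kappa_\infty$ and that $S/n$ tends to a finite constant. With $Z$ as in Theorem A.3, the bound $\|\Theta-\kappa I_O\|_F\le SZ$ gives the first assertion. If $\kappa_\infty\ne0$, then $S/|\kappa|$ is bounded by a constant with probability tending to one. This replaces Lemma A.2, and the proof of Theorem A.3 applies with $|\kappa|$ in its bounds. ∎

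**Proposition B.3.** *Let $\phi(t)=\max(t,t/2)$, $L=3$, and $D=O=2$. There are nonzero inputs for which*

$$
\sqrt n\,\frac{\|\Theta-\hat\Theta I_O\|_F}{\|\Theta\|_F}\longrightarrow\infty\quad\text{in probability.}
$$

*Proof.* Take inputs of norm $\sqrt2$ at angle $\alpha$. Then $\kappa_\infty=(\Sigma_2)_{12}\,\bar p_2+(\Sigma_3)_{12}$ is continuous in $\alpha$ and positive at $\alpha=0$.

At $\alpha=\pi$, the matrix $\Sigma_2$ has diagonal entries $5/8$ and off-diagonal entries $-1/2$. Since $\phi(t)=(3t+|t|)/4$, for $z\sim\mathcal N(0,\Sigma_2)$ we get

$$
(\Sigma_3)_{12}=\frac{9\,\mathbb Ez_1z_2+\mathbb E|z_1z_2|}{16}\le\frac{-9/2+5/8}{16}<0 .
$$

As $\bar p_2>0$, we have $\kappa_\infty<0$ at $\alpha=\pi$.

Choose an intermediate angle at which $\kappa_\infty=0$. There $\|\Theta\|_F/n\to0$ in probability, by Theorem B.2. Also $(\Sigma_2)_{12}\ne0$, since otherwise $z_1,z_2$ would be independent and $\kappa_\infty=(\mathbb E\phi(z_1))^2>0$.

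Consider the off-diagonal entry $\Theta_{12}=s_1(M_1)_{12}+s_2(M_2)_{12}$. Its first term tends to zero by Lemma A.1, and $s_2/n$ tends to the nonzero constant $(\Sigma_2)_{12}$. Given $W_1$, $W_2$, and the first row $w$ of $W_3$, the entry $(M_2)_{12}$ is a centered Gaussian with variance at least $\|w\|^2/(16n)$. Since $\|w\|\to1$ in probability, $\sqrt n/|\Theta_{12}|$ is bounded in probability. Therefore

$$
\sqrt n\,\frac{\|\Theta-\hat\Theta I_O\|_F}{\|\Theta\|_F}\ge\frac{|\Theta_{12}|/\sqrt n}{\|\Theta\|_F/n}\longrightarrow\infty
$$

in probability. ∎
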